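\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Time optimal control for the heat equation with isolated singular potentials: the sharp growth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation on a bounded $C^2$ domain of $\R^n$, $n\ge3$, with a real, measurable, time-independent potential $V$. The potential is bounded away from finitely many interior poles and obeys a lower bound of Hardy type. Let $d$ be the distance to the poles. If $V=o(d^{-5}|\log d|^{-3/2})$, we prove that the time optimal null control, acting on any set of positive measure, is unique and bang-bang whenever zero can be reached. Zero can always be reached if $-\Delta+V\ge0$. This extends a theorem of Lu, Wu and Zhang for $V=-\mu/|x|^2$. The growth condition is sharp in every dimension $n\ge3$: for each $\varepsilon>0$ there is a potential with $0\le V\le\varepsilon d^{-5}|\log d|^{-3/2}$ for which uniqueness and the bang-bang property both fail for suitable data. The positive result comes from an observability inequality on space-time measurable sets, obtained by combining a weak spectral inequality with a stronger one on a subspace of small codimension.
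\end{abstract}

\section{Introduction and the main results}

Throughout, $\Omega\subset\R^n$ ($n\ge3$) is a bounded connected open set of class $C^2$, and $\Sigma\subset\Omega$ is a non-empty finite set of poles. We write $d(x)=\operatorname{dist}(x,\Sigma)$ and $\Omega_r=\{x\in\Omega:d(x)>r\}$. We ask how singular the potential in
\begin{equation}\label{eq}
\begin{cases}
\partial_tu-\Delta u+V(x)u=0&\text{in }\Omega\times\R^+,\\
u=0&\text{on }\partial\Omega\times\R^+,\\
u(\cdot,0)=u_0\in L^2(\Omega)
\end{cases}
\end{equation}
may be at $\Sigma$ if time optimal controls are to remain unique and bang-bang. Put $q(v)=\int_\Omega(|\nabla v|^2+Vv^2)\dd x$. Our standing assumption is the following.

\begin{itemize}
\item[(H)] $V$ is real, measurable, and bounded on $\Omega_r$ for each $r>0$. There are $C_0,r_0>0$ such that $V\ge-C_0d^{-2}$ in $\Omega$ and
\begin{equation}\label{HP}
\int_\Omega v^2\dd x\le C_0r^2q(v),\qquad v\in C_c^\infty(\{0<d<r\}),\quad 0<r\le r_0 .
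\end{equation}
\end{itemize}
We take $r_0<1/4$ so small that the closed balls of radius $2r_0$ about the poles are disjoint and lie in $\Omega$. The two inequalities in (H) hold if $V\ge-\mu^*d^{-2}-C$, where $\mu^*=(n-2)^2/4$ is the Hardy constant. They also allow critical anisotropic poles (Remark~\ref{rem:H}). Under (H), the operator $-\Delta+V$ on $C_c^\infty(\Omega\setminus\Sigma)$ is bounded below. We denote its Friedrichs extension by $A$, and solve \eqref{eq} by $u(t)=e^{-tA}u_0$. For $V=-\mu/|x|^2$ with $\mu\le\mu^*$, this is the non-negative operator studied in \cite{VaZ}. The strength of the singularity will be measured by
\[
K(V)=\lim_{r\to0}\ \operatorname*{ess\,sup}_{0<d<r}\ d^{5}|\log d|^{3/2}|V|\in[0,+\infty].
\]

Null controllability from open sets for $V=-\mu/|x|^2$ is due to Vancostenoble and Zuazua \cite{VZ} under a geometric condition, and to Ervedoza \cite{E} in general. Boundary singularities were treated in \cite{Caz,BZ} and variable coefficients in \cite{QL}; for work on several inverse-square poles, see the introduction of \cite{LWZ}. All these results concern singularities of order two with a prescribed form. Potentials with no structure have been treated at lower orders of singularity, for instance in $L^p$ with $p>n/2$ in \cite{LBT}.

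The derivation of the bang-bang property from null controllability on measurable sets goes back to \cite{MS,W}. For pointwise constraints one needs measurable sets in space and time. This was achieved in \cite{AEWZ} for the heat equation, and the corresponding observability inequality for bounded potentials depending on $(x,t)$ is proved in \cite{WZc}. The closest work to ours is that of Lu, Wu and Zhang \cite{LWZ}. They prove uniqueness and the bang-bang property for $V=-\mu/|x|^2$, $\mu\le\mu^*$, and leave open the case of several poles and of more general singular potentials.

We study the same control problem. Fix a measurable set $\omega\subset\Omega$ with $|\omega|>0$, a bound $M>0$ and $u_0\in L^2(\Omega)\setminus\{0\}$. Let $\mathcal U^M$ be the closed ball of radius $M$ in $L^\infty(\Omega\times\R^+)$. The state with source term $\chi_\omega f$ is
\[
u(t;\chi_\omega f)=e^{-tA}u_0+\int_0^te^{-(t-s)A}\chi_\omega f(s)\dd s,
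\]
and the problem reads
\[
(TP)^M:\qquad T^*(M)=\inf\big\{t>0:\ u(t;\chi_\omega f)=0\text{ for some }f\in\mathcal U^M\big\}.
\]
A time optimal control is an $f^*\in\mathcal U^M$ whose state vanishes at $T^*(M)$. Controls that agree a.e.\ on $\omega\times(0,T^*(M))$ are identified.

\begin{Theorem}\label{main}
Assume {\rm(H)} and $K(V)=0$, that is,
\[
V=o\big(d^{-5}|\log d|^{-3/2}\big)\quad\text{as }d\to0.
\]
If $A\ge0$, then $T^*(M)<\infty$. Whenever $T^*(M)<\infty$, there is exactly one time optimal control $f^*$, and $|f^*|=M$ a.e.\ in $\omega\times(0,T^*(M))$.
\end{Theorem}

Theorem 1.1 of \cite{LWZ} is the case $\Sigma=\{0\}$, $V=-\mu/|x|^2$, with $\omega$ open. Its full conclusion now holds, for example, for every measurable $V$ with $-\mu^*|x|^{-2}\le V\le C|x|^{-p}$, $0\le p<5$. The second theorem shows that $K(V)=0$ cannot be relaxed, even to the smallness of $K(V)$.

\begin{Theorem}\label{sharp}
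Let $\Sigma=\{0\}$ and $\varepsilon>0$. There are $T_0>0$ and a potential satisfying {\rm(H)}, supported in a small ball about $0$, with
\[
0\le V(x)\le\varepsilon|x|^{-5}\big|\log|x|\big|^{-3/2},
\]
which have the following property. For every non-empty open $\omega\subset\Omega$ with $0\notin\overline\omega$ and every $T\in(0,T_0)$, there are $u_0\ne0$ and $M_0>0$ such that, for all $M>M_0$, one has $T^*(M)=T$ and $(TP)^M$ has infinitely many time optimal controls with $\|f\|_{L^\infty}<M$.
\end{Theorem}

The threshold reflects a competition between two rates. A state confined to $\{d<r\}$ decays like $e^{-ct/r^2}$ or faster. On its way out to $\omega$, a potential of size $V_r$ at distance $r$ can damp it by a factor $\exp(-c(r^2V_r)^{2/3}|\log r|)$. The exponents are comparable when $V_r\approx r^{-5}|\log r|^{-3/2}$.

As in \cite{LWZ}, Theorem~\ref{main} is deduced from an observability inequality on measurable sets. The proof there uses the Carleman estimate of \cite{E} and the analyticity of $V$ off the pole, and neither is available here. We prove instead a spectral inequality with constant $e^{o(\Lambda)}$ for eigenvalues up to $\Lambda$. This is too weak for the Lebeau--Robbiano iteration \cite{LR}, even in the logarithmic form of \cite{DM}. However, a constant $e^{\Lambda^\gamma}$ with $\gamma<1$ holds on a subspace of codimension $O(\Lambda^{1/2})$, and we show that the two inequalities together suffice.

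The power $2/3$ above is the one in Meshkov's complex-valued example \cite{Me}, which was brought into control theory in \cite{DZZ}. Real-valued examples were found on cylinders in \cite{FK}, and recently on $\R^n$, $n\ge3$, by Frank and Ivanisvili \cite{FrI}. Theorem~\ref{sharp} needs in addition a sign condition and a prescribed profile, so we give a self-contained construction. The idea of placing rescaled quasimodes on annuli that shrink to a pole is taken from \cite{Du}. Wang and Zhang \cite{WZy} showed, for abstract systems, that a positive minimal control time can produce non-unique optimal controls that are not bang-bang.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the norms of $L^2(\Omega)$ and $L^2(F)$, and $|v|_\omega=\|v\|_{L^1(\omega)}$. The indicator function of $F$ is $\chi_F$ and its measure is $|F|$. The letters $C,c$ denote positive constants whose values may change. Functions are real-valued, except where a complex parameter appears.

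Section~\ref{sec:obs} contains the observability inequality. Theorems~\ref{main} and \ref{sharp} are proved in Sections~\ref{sec:main} and \ref{sec:sharp}, and Section~\ref{sec:concl} lists remaining questions. One Carleman estimate is proved in the Appendix.

\section{Observability inequality from measurable subsets}\label{sec:obs}

\begin{Theorem}\label{obs}
Assume {\rm(H)} and $K(V)<\infty$. Let $T>0$ and let $\D\subset\Omega\times(0,T)$ be measurable with $|\D|>0$. There are $T'\ge T$ and $C>0$ such that all solutions of \eqref{eq} satisfy
\begin{equation}\label{obsineq}
\|u(T')\|\le C\int_\D|u(x,t)|\dd x\dd t .
\end{equation}
If $K(V)=0$, one can take $T'=T$.
\end{Theorem}

Subsection~\ref{ss:loc} shows that sums of eigenfunctions keep part of their mass away from the poles. Subsection~\ref{ss:spec} turns this into two spectral inequalities. In Subsection~\ref{ss:split} the second of them is used to separate high from low frequencies in the observation. The theorem follows by iteration in Subsection~\ref{ss:proof}.

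\subsection{Localization away from the poles}\label{ss:loc}

\begin{Remark}\label{rem:H}
Suppose that, in polar coordinates $(\rho,\vartheta)$ about each pole, $V\ge-b(\vartheta)\rho^{-2}-C$, where $b\in L^\infty(\Sp^{n-1})$ and $-\Delta_{\Sp}+\mu^*-b\ge0$ on $L^2(\Sp^{n-1})$. For $v\in C_c^\infty(\{0<\rho<r\})$, the substitution $v=\rho^{-(n-2)/2}w$ of \cite{BV} and the Poincar\'e inequality in a planar disc give
\[
q(v)+C\|v\|^2\ge\iint|\partial_\rho w|^2\rho\dd\rho\dd\vartheta\ge r^{-2}\|v\|^2 .
\]
So \eqref{HP} holds for small $r_0$. The choice $b=\mu^*$ is the critical Hardy case.
\end{Remark}

Let $0<r\le r_0$. Take smooth $\zeta_1,\zeta_2$ with $\zeta_1^2+\zeta_2^2=1$ and $|\nabla\zeta_i|\le C/r$, where $\zeta_1$ equals $1$ on $\{d\le r/2\}$ and is supported in $\{d<r\}$. For $v\in C_c^\infty(\Omega\setminus\Sigma)$,
\[
q(v)=q(\zeta_1v)+q(\zeta_2v)-\int_\Omega(|\nabla\zeta_1|^2+|\nabla\zeta_2|^2)v^2\dd x .
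\]
We apply \eqref{HP} to the first term and $V\ge-C_0d^{-2}$ to the second. This gives
\begin{equation}\label{IMS}
C_0^{-1}r^{-2}\|v\|^2+\|\nabla v\|_{\Omega_r}^2\le q(v)+C_1r^{-2}\|v\|^2_{\Omega_{r/2}} .
\end{equation}
Thus $q$ is bounded below, and \eqref{IMS} extends to the form domain of $A$.

A sequence that is bounded in the form domain has a subsequence converging in every $L^2(\Omega_r)$, by Rellich's theorem. Applying \eqref{IMS} to differences and letting $r\to0$, we see that this subsequence converges in $L^2(\Omega)$. Hence $A$ has compact resolvent. By elliptic regularity, $\zeta v\in H^2(\Omega)\cap H_0^1(\Omega)$ if $v\in D(A)$ and $\zeta\in C^\infty(\overline\Omega)$ vanishes near $\Sigma$.

Adding a positive constant to $V$ does not affect the hypotheses or the conclusion of Theorem~\ref{obs}. \emph{For the rest of this section we assume $A\ge1$.} Let $E_\Lambda$ be the span of the eigenfunctions with eigenvalue at most $\Lambda$, and let $\Pi_\Lambda$ be the orthogonal projection onto it.

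\begin{Lemma}\label{mass}
There are $c_1,C>0$ such that the following holds for large $\Lambda$, with $\rho_1=c_1\Lambda^{-1/2}$ and $\rho_2=\Lambda^{-1/2+1/(2n)}$.
\begin{itemize}
\item[\rm(i)] Every $v\in E_\Lambda$ satisfies $\|v\|_{\Omega_{\rho_1}}\ge2c_1\|v\|$ and $\|\nabla v\|_{\Omega_{\rho_1/4}}\le C\Lambda^{1/2}\|v\|$.
\item[\rm(ii)] $\dim E_\Lambda\le C\Lambda^{n/2}$.
\item[\rm(iii)] There is a subspace $Y_\Lambda\subset E_\Lambda$, of codimension at most $C\Lambda^{1/2}$, on which $\|v\|_{\Omega_{\rho_2}}\ge c_1\|v\|$.
\end{itemize}
\end{Lemma}

\begin{proof}
On $E_\Lambda$ we have $q(v)\le\Lambda\|v\|^2$. So \eqref{IMS} with $r=(2C_0\Lambda)^{-1/2}$ gives $\|v\|^2\le2C_0C_1\|v\|^2_{\Omega_{r/2}}$. This is the first part of (i) if $c_1$ is small. The second part is \eqref{IMS} with $r=\rho_1/4$.

Extend $v$ by zero outside $\Omega$, and tile $\R^n$ by cubes of side $\sigma\Lambda^{-1/2}$ with $\sigma\sqrt n<c_1/2$. Let $F\subset\Omega_{\rho_1}$, and suppose that $v$ has mean zero on every cube meeting $F$. These cubes lie in $\{d>\rho_1/2\}$. The Poincar\'e inequality and (i) then give $\|v\|_F\le C\sigma\|v\|\le c_1\|v\|$, once $\sigma$ is fixed small enough.

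For $F=\Omega_{\rho_1}$ we have imposed at most $C\Lambda^{n/2}$ linear conditions, and they force $v=0$ by (i). This proves (ii). For $F=\Omega_{\rho_1}\setminus\Omega_{\rho_2}$ there are at most $C(\rho_2\Lambda^{1/2})^n=C\Lambda^{1/2}$ conditions, and they define $Y_\Lambda$.
\end{proof}

\subsection{Two spectral inequalities}\label{ss:spec}

From now on $\gamma=1-\frac1{2n}$. Note that $\gamma>3/4$.

\begin{Proposition}\label{spec}
Assume {\rm(H)} and $K(V)<\infty$, and let $\omega\subset\Omega$ have positive measure. There is $C_*=C_*(\Omega,V,\omega)$ such that, for each $\beta>C_*K(V)^{2/3}$ and all sufficiently large $\Lambda$,
\begin{align}
\|v\|&\le e^{\beta\Lambda}|v|_\omega\qquad\text{for all }v\in E_\Lambda,\label{S1}\\
\|v\|&\le e^{\Lambda^\gamma}|v|_\omega\qquad\text{for all }v\in Y_\Lambda.\label{S2}
\end{align}
\end{Proposition}

We need two tools. The first is a special case of a theorem of Logunov and Malinnikova \cite[Theorem 5.1]{LM}.

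\begin{Lemma}\label{LM}
Let $O\subset\R^{n+1}$ be a bounded domain, $P\subset O$ a compact set, and $m>0$. Let $a$ be a Lipschitz function on $O$ with positive upper and lower bounds. There are $C>0$ and $\theta\in(0,1)$ such that
\[
\sup_P|\nabla Z|\le C\big(\sup_F|\nabla Z|\big)^\theta\big(\sup_O|\nabla Z|\big)^{1-\theta}
\]
whenever $\operatorname{div}(a\nabla Z)=0$ in $O$ and $F\subset P\cap(\R^n\times\{0\})$ has $n$-dimensional measure at least $m$.
\end{Lemma}

The second is a pair of Carleman estimates. Put $G=\{r_0/2<d<r_0\}$.

\begin{Lemma}\label{carl}
{\rm(i)} There are $\varphi\in C(\overline\Omega)$ and $C>0$ such that, for $\tau\ge C$ and $w\in H^2(\Omega)\cap H_0^1(\Omega)$,
\[
\tau^3\|e^{\tau\varphi}w\|^2\le C\|e^{\tau\varphi}\Delta w\|^2+C\tau^3\|e^{\tau\varphi}w\|_G^2 .
\]
{\rm(ii)} Let $0<r<1$, $\tau\ge1$ and $h(s)=\tau(2s+e^s+re^{-s})$. For $w\in H^2(\R^n)$ with compact support in $\{r<|x|<1\}$,
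\[
\tau^3\int\Big(|x|+\frac r{|x|}\Big)e^{2h(\log|x|)}\frac{w^2}{|x|^2}\dd x\le\int e^{2h(\log|x|)}|x|^2|\Delta w|^2\dd x .
\]
\end{Lemma}

Part (i) is the elliptic form of the global estimate of Fursikov and Imanuvilov; see \cite[Chapter I]{FI} and \cite[Chapter 2]{FLZ}. Part (ii) uses a weight that is convex in $\log|x|$, as in \cite{KT}, and is proved in the Appendix.

To $v\in E_\Lambda$ with $\|v\|=1$ we attach the $\ell^2$-valued function
\[
\bv=(v_j)_{j\ge0},\qquad v_j=\Lambda^{-9j/8}A^jv .
\]
Then $\|v_j\|\le\Lambda^{-j/8}$ and $\Delta v_j=Vv_j-\Lambda^{9/8}v_{j+1}$ in $\Omega\setminus\Sigma$. Together with Lemma~\ref{mass}, this gives for large $\Lambda$
\begin{equation}\label{system}
|\Delta\bv|\le(|V|+\Lambda^{9/8})|\bv|,\qquad\|\bv\|\le2,\qquad\|\nabla\bv\|_{\Omega_{\rho_1/4}}\le C\Lambda^{1/2}.
\end{equation}
The next lemma carries smallness from $\omega$ to $G$. Its first half follows the lifting argument of \cite{BM}, with the potential removed by a positive multiplier as in \cite{LBM}.

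\begin{Lemma}\label{interior}
There is $c_2>0$ such that, for large $\Lambda$, for $\Lambda^{3/4}\le R\le\Lambda^2$, and for $v\in E_\Lambda$ with $\|v\|=1$,
\[
|v|_\omega\le e^{-R}\quad\Longrightarrow\quad\|\bv\|_G\le e^{-c_2R}.
\]
\end{Lemma}

\begin{proof}
After shrinking $\omega$, we can choose smooth connected domains $O\Subset O'\Subset\Omega\setminus\Sigma$ with $\overline\omega\cup\overline G\subset O$. The form $q$ is coercive on $H_0^1(O')$. So the problem $\Delta\phi=V\phi$ in $O'$, $\phi=1$ on $\partial O'$, has a solution, and this solution is positive and of class $C^1$.

The function $U(\cdot,y)=A^{-1/2}\sinh(yA^{1/2})v$ solves $\Delta_{x,y}U=VU$. Hence $Z=U/\phi$ solves $\operatorname{div}(\phi^2\nabla Z)=0$ in $O'\times\R$. Since $\|U(\cdot,y)\|\le e^{|y|\sqrt\Lambda}$, interior estimates give $|\nabla Z|\le Ce^{3\sqrt\Lambda}$ on $O\times(-2,2)$. By Chebyshev's inequality, $|\nabla Z(x,0)|=|v(x)|/\phi(x)\le Ce^{-R}$ on a subset of $\omega$ of measure at least $|\omega|/2$. As $R\ge\Lambda^{3/4}$, Lemma~\ref{LM} gives $|\nabla Z|\le e^{-cR}$ on $G\times[-1,1]$.

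Now consider the entire $L^2(G)$-valued function $\Psi(y)=\cosh(yA^{1/2})v$, which equals $\phi\,\partial_yZ$ for real $y$. Its norm is at most $Ce^{-cR}$ on $[-1,1]$, and at most $e^{2\sqrt\Lambda}$ on the disc $|y|\le2$. By the two-constants theorem it is at most $e^{-c'R}$ on the disc $|y|\le1$, for some $c'\in(0,1)$. Cauchy's inequality yields
\[
\|A^jv\|_G=\|\Psi^{(2j)}(0)\|_G\le(2j)!\,e^{-c'R}.
\]
Let $j_0=c'R/(8\log\Lambda)$. For $j\le j_0$ we have $2j\le\Lambda^2$, so $(2j)!\le\Lambda^{4j}\le e^{c'R/2}$. For $j>j_0$ we use $\|v_j\|\le\Lambda^{-j/8}$. Summing over $j$ gives $\|\bv\|_G^2\le2e^{-c'R}+2e^{-c'R/32}$, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{spec}}]
Fix $\kappa>K(V)$. The lower threshold for $\Lambda$ may depend on $\kappa$, but the constants $C$ below do not. Let $\rho\in\{\rho_1,\rho_2\}$, and let $v\in E_\Lambda$ satisfy $\|v\|=1$ and $\|v\|_{\Omega_\rho}\ge c_1$. We claim that
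\begin{equation}\label{claim}
|v|_\omega\ge e^{-CR_0},\qquad\text{where }R_0=\kappa^{2/3}\rho^{-2}+\Lambda^{3/4}\log\Lambda .
\end{equation}
By Lemma~\ref{mass}, the case $\rho=\rho_1$, with $\kappa$ close to $K(V)$, gives \eqref{S1}. The case $\rho=\rho_2$ gives \eqref{S2}, because $\rho_2^{-2}=\Lambda^{1-1/n}$.

\textbf{Step 1: Away from the poles.}
For large $\Lambda$ we have $|\Delta\bv|\le2\Lambda^{9/8}|\bv|$ in $\Omega_{r_0/2}$. Caccioppoli's inequality gives
\begin{equation}\label{cacc}
\|\nabla\bv\|_{\{0.6r_0<d<0.9r_0\}}\le C\Lambda\|\bv\|_G .
\end{equation}
Take a cutoff $\zeta$ equal to $0$ on $\{d\le0.6r_0\}$ and to $1$ on $\Omega_{0.7r_0}$. Apply Lemma~\ref{carl}(i) to each $\zeta v_j$ and sum over $j$. If $\tau$ is a large multiple of $\Lambda^{3/4}$, the term $\zeta\Delta\bv$ is absorbed by the left side. The commutator is bounded by \eqref{cacc}. We obtain
\begin{equation}\label{outer}
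\|v\|_{\Omega_{0.7r_0}}\le e^{C\Lambda^{3/4}}\|\bv\|_G .
\end{equation}

\textbf{Step 2: Near a pole.}
Put the pole at the origin, and set
\[
r=\rho/4,\qquad\tau=\frac{2\kappa^{2/3}}{r^2|\log r|}+4\Lambda^{3/4}.
\]
For large $\Lambda$, $|V|\le\kappa|x|^{-5}|\log|x||^{-3/2}+\Lambda^{9/8}$ on $\{|x|<r_0\}$. The function $t^5|\log t|^3$ increases on $(0,1/4)$. Hence, for $r<|x|<r_0$,
\begin{equation}\label{absorb}
|x|^4(|V|+\Lambda^{9/8})^2\le\frac{2\kappa^2}{r^6|\log r|^3}\,\frac r{|x|}+8\Lambda^{9/4}|x|\le\frac{\tau^3}4\Big(|x|+\frac r{|x|}\Big).
\end{equation}
Take a cutoff $\zeta$ supported in $\{r<|x|<0.9r_0\}$ and equal to $1$ on $\{2r\le|x|\le0.8r_0\}$, with $|\nabla\zeta|^2+|\Delta\zeta|\le Cr^{-2}$. Apply Lemma~\ref{carl}(ii) to each $\zeta v_j$ and sum. By \eqref{system} and \eqref{absorb}, the term $\zeta\Delta\bv$ is absorbed. The commutator is bounded by \eqref{system} on $\{r<|x|<2r\}$, and by \eqref{cacc} on $\{0.8r_0<|x|<0.9r_0\}$. Since $\tau\le h'\le3\tau$ on $[\log r,0]$ and $r\ge c\Lambda^{-1/2}$, division by $e^{h(\log4r)}$ gives
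\begin{equation}\label{inner}
\|v\|_{\{4r<|x|<0.8r_0\}}\le\Lambda^C\big(2^{-\tau}+r^{-3\tau}\|\bv\|_G\big).
\end{equation}

\textbf{Step 3: Conclusion.}
Add \eqref{outer} and the estimates \eqref{inner} for all poles. The sum of the left sides is at least $c_1$. Moreover $\Lambda^C2^{-\tau}\to0$ and $\tau|\log r|\le CR_0$. Therefore $\|\bv\|_G\ge e^{-C'R_0}$ for some $C'\ge c_2$. The number $R=2C'R_0/c_2$ lies in $[\Lambda^{3/4},\Lambda^2]$ for large $\Lambda$. So Lemma~\ref{interior} forces $|v|_\omega>e^{-R}$, which is \eqref{claim}.
\end{proof}

\subsection{Separation of frequencies in the observation}\label{ss:split}

Let $N\le C\Lambda^{1/2}$ be the codimension of $Y_\Lambda$ in $E_\Lambda$, and define
\[
m_\Lambda(v)=\max_{0\le j\le N}\Lambda^{-j}|A^jv|_\omega,\qquad v\in E_\Lambda .
\]
The next lemma compares observed quantities with one another. The norm $\|v\|$ does not appear in it, and neither does the large constant of \eqref{S1}.

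\begin{Lemma}\label{split}
Let $\Lambda$ be large and $v\in E_\Lambda$. Then
\begin{equation}\label{growth}
|e^{-zA}v|_\omega\le e^{2\Lambda^\gamma+3\Lambda|z|}\,m_\Lambda(v),\qquad z\in\mathbb C .
\end{equation}
Moreover, there is $\Lambda'\in[\Lambda/4,\Lambda/2]$, depending on $v$, such that
\begin{equation}\label{high}
|e^{-tA}(v-\Pi_{\Lambda'}v)|_\omega\le e^{2\Lambda^\gamma-\Lambda t/4}\,m_\Lambda(v),\qquad t\ge0 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $Q$ be the restriction of $A/\Lambda$ to $E_\Lambda$. Its spectrum lies in $[0,1]$. The $N+1$ vectors $v,Qv,\dots,Q^Nv$ are linearly dependent modulo $Y_\Lambda$. So there is a real polynomial $p\ne0$ of degree at most $N$ with $p(Q)v\in Y_\Lambda$. We normalize it as
\[
p(\xi)=\prod_i\frac{\xi-z_i}{1+|z_i|},
\]
where the $z_i$ are its complex roots and an empty product is $1$. The moduli of its coefficients then sum to at most $1$. By \eqref{S2},
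\begin{equation}\label{pQ}
\|p(Q)v\|\le e^{\Lambda^\gamma}m_\Lambda(v).
\end{equation}

Let $\mathcal Z$ consist of the roots of $p$ and the eigenvalues of $Q$. Suppose that $|\xi|\le3$ and $\operatorname{dist}(\xi,\mathcal Z)\ge\Lambda^{-n}$. Since $1+|z_i|\le4+|\xi-z_i|$, we have $|p(\xi)|\ge(5\Lambda^n)^{-N}$. In the identity
\[
p(\xi)(\xi-Q)^{-1}v=\frac{p(\xi)-p(Q)}{\xi-Q}\,v+(\xi-Q)^{-1}p(Q)v,
\]
the quotient is a polynomial in $Q$ of degree less than $N$, and the moduli of its coefficients sum to at most $3^N$. The last term is bounded in $L^2(\Omega)$ by means of \eqref{pQ}. Since $N\log\Lambda=o(\Lambda^\gamma)$, we get
\begin{equation}\label{resolvent}
|(\xi-Q)^{-1}v|_\omega\le(5\Lambda^n)^N\big(3^N+|\Omega|^{1/2}\Lambda^ne^{\Lambda^\gamma}\big)m_\Lambda(v)\le\tfrac12e^{2\Lambda^\gamma}m_\Lambda(v).
\end{equation}

By Lemma~\ref{mass}, $\mathcal Z$ has at most $C\Lambda^{n/2}$ points. So there are $R_1\in(1,2)$ and $R_2\in[1/2,3/4]$ such that both circles $|\xi-1|=R_j$ stay at distance at least $\Lambda^{-n}$ from $\mathcal Z$. The integral
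\[
\frac1{2\pi i}\oint_{|\xi-1|=R_j}e^{-z\Lambda\xi}(\xi-Q)^{-1}v\dd\xi
\]
equals $e^{-zA}v$ for $j=1$. For $j=2$ it equals $e^{-zA}(v-\Pi_{\Lambda'}v)$ with $\Lambda'=(1-R_2)\Lambda$. We have $|\xi|\le3$ on both circles, and $\operatorname{Re}\xi\ge1/4$ on the second. Thus \eqref{resolvent} gives \eqref{growth} and \eqref{high}.
\end{proof}

\subsection{Proof of Theorem~\ref{obs}}\label{ss:proof}

We use one more known fact, on functions of one variable.

\begin{Lemma}\label{oned}
There are absolute constants $C>0$ and $\theta\in(0,1)$ such that, if $g$ is entire and real on $\R$, and $F\subset(0,1)$ has $|F|\ge1/2$, then
\[
\max_{|z|\le1}|g(z)|\le C\Big(\int_F|g|\dd t\Big)^\theta\Big(\int_0^{2\pi}|g(3e^{i\alpha})|\dd\alpha\Big)^{1-\theta}.
\]
\end{Lemma}

\begin{proof}
Call the last integral $I$. Cauchy's formula gives $|g|\le I$ on $|z|\le2$, and hence $|g^{(j)}|\le j!\,I$ on $[0,1]$. For such functions, $\max_{[0,1]}|g|\le CI^{1-\theta'}(\int_F|g|)^{\theta'}$ with absolute constants; see \cite{AE} or \cite[Lemma 2.5]{LWZ}. The two-constants theorem in the disc $|z|<2$ completes the proof.
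\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{obs}}]
\textbf{Step 1: A common density point.}
We may assume that $\D$ is a Borel set. Put $\D^x=\{t:(x,t)\in\D\}$. By the theorems of Lebesgue and Fubini, there is $t_0\in(0,T)$ that is a density point of $\D^x$ for all $x$ in a set of positive measure. Egorov's theorem, applied along $\delta=1/j$, gives a set $\omega\subset\Omega$ of positive measure with
\begin{equation}\label{density}
\sup_{x\in\omega}|(t_0,t_0+\delta)\setminus\D^x|=o(\delta)\quad\text{as }\delta\to0 .
\end{equation}
We use Proposition~\ref{spec} and Lemma~\ref{split} with this $\omega$. Fix $t_1\in(t_0,T)$ with $t_1-t_0\le1$, and fix $\beta>C_*K(V)^{2/3}$. If $K(V)=0$, choose $\beta$ so that $t_1+4\beta\le T$. Since $\|u(t)\|$ is non-increasing, it is enough to bound $\|u(t_1+4\beta)\|$ by the right side of \eqref{obsineq}.

With $\theta$ from Lemma~\ref{oned}, put $C_2=12/\theta$ and $b=4(C_2+3)/(2^{1-\gamma}-1)$. Define
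\[
t_\Lambda=t_0+b\Lambda^{\gamma-1},\qquad\mathcal O_\Lambda(u)=\int_{\D\cap(\omega\times(t_\Lambda,t_1))}|u|\dd x\dd t .
\]

\textbf{Step 2: Removing the top frequencies.}
Let $\Lambda$ be large, and let $u$ be a solution with values in $E_\Lambda$. Write $\ell=\Lambda^{\gamma-1}$ and $m=m_\Lambda(u(t_\Lambda))$. Since $j!\le(\Lambda\ell)^j$ for $j\le N$, Cauchy's inequality gives
\[
m\le\max_{|z|\le1}|u(t_\Lambda+\ell z)|_\omega .
\]
By \eqref{density}, for every $x\in\omega$ the set $\D^x$ fills at least half of the interval $(t_\Lambda,t_\Lambda+\ell)\subset(t_\Lambda,t_1)$. Apply Lemma~\ref{oned} to $g(z)=u(x,t_\Lambda+\ell z)$ and integrate over $\omega$. H\"older's inequality and \eqref{growth} yield
\[
m\le C\big(\ell^{-1}\mathcal O_\Lambda(u)\big)^\theta\big(e^{11\Lambda^\gamma}m\big)^{1-\theta}.
\]
Hence, for large $\Lambda$,
\begin{equation}\label{remez}
|u(t_\Lambda)|_\omega\le m\le e^{C_2\Lambda^\gamma}\mathcal O_\Lambda(u).
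\end{equation}

Let $\Lambda'$ be given by Lemma~\ref{split} for $v=u(t_\Lambda)$. Since $\Lambda'\le\Lambda/2$, the choice of $b$ gives $\Lambda(t_{\Lambda'}-t_\Lambda)/4\ge(C_2+3)\Lambda^\gamma$. So \eqref{high} and \eqref{remez} imply
\begin{equation}\label{top}
|u(t)-\Pi_{\Lambda'}u(t)|_\omega\le e^{-\Lambda^\gamma}\mathcal O_\Lambda(u),\qquad t\ge t_{\Lambda'} .
\end{equation}
Integrating over $(t_{\Lambda'},t_1)$, we find
\begin{equation}\label{step}
\mathcal O_{\Lambda'}(\Pi_{\Lambda'}u)\le(1+e^{-\Lambda^\gamma})\,\mathcal O_\Lambda(u).
\end{equation}

\textbf{Step 3: Iteration.}
Fix $\Lambda_*\ge4$ such that \eqref{S1} and Step 2 are valid for all $\Lambda\ge\Lambda_*/4$. By density, we may assume $u_0\in E_{\Lambda_0}$ for some $\Lambda_0\ge\Lambda_*$. Starting from $j=0$, apply Step 2 to $\Pi_{\Lambda_j}u$ to obtain $\Lambda_{j+1}\in[\Lambda_j/4,\Lambda_j/2]$. Stop at the first index $J$ with $\Lambda_J<\Lambda_*$.

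The sum $\sum_je^{-\Lambda_j^\gamma}$ is bounded independently of $u$ and $\Lambda_0$. Writing $I=\int_\D|u|\dd x\dd t$, we deduce from \eqref{step} that
\[
\mathcal O_{\Lambda_j}(\Pi_{\Lambda_j}u)\le CI,\qquad0\le j\le J .
\]
For $j<J$, the block $u^j=(\Pi_{\Lambda_j}-\Pi_{\Lambda_{j+1}})u$ involves only eigenvalues in $(\Lambda_j/4,\Lambda_j]$. By \eqref{S1} and \eqref{top},
\[
\|u^j(t_1+4\beta)\|\le e^{-\beta\Lambda_j}\|u^j(t_1)\|\le|u^j(t_1)|_\omega\le Ce^{-\Lambda_j^\gamma}I .
\]
For the remaining part, \eqref{S1} and \eqref{remez} give
\[
\|\Pi_{\Lambda_J}u(t_1+4\beta)\|\le\|\Pi_{\Lambda_J}u(t_{\Lambda_J})\|\le Ce^{\beta\Lambda_*+C_2\Lambda_*^\gamma}I .
\]
Adding these bounds, we get $\|u(t_1+4\beta)\|\le CI$, with $C$ independent of $u$ and $\Lambda_0$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sec:main}

Given Theorem~\ref{obs}, the argument is the standard one of \cite{MS,W,AEWZ,LWZ}. We first obtain null controls by duality, and then use them to perturb an optimal control.

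\subsection{Controllability from measurable sets}

\begin{Corollary}\label{control}
Assume {\rm(H)}.
\begin{itemize}
\item[\rm(i)] Let $K(V)=0$, and let $\D\subset\Omega\times(0,T)$ have positive measure. There is $C$ such that every $u_0\in L^2(\Omega)$ is steered to zero at time $T$ by a source $f$ that vanishes off $\D$ and satisfies $\|f\|_{L^\infty}\le C\|u_0\|$.
\item[\rm(ii)] If $K(V)<\infty$ and $|\omega|>0$, the same holds for $\D=\omega\times(0,T)$ when $T$ is large enough.
\end{itemize}
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{obs} to the time reflection of $\D$ in case (i), and to $\omega\times(0,1)$ in case (ii). In both cases we obtain
\[
\|e^{-TA}\psi\|\le C\int_\D|e^{-(T-t)A}\psi|\dd x\dd t,\qquad\psi\in L^2(\Omega).
\]
Hence $(e^{-(T-t)A}\psi)|_\D\mapsto-\langle u_0,e^{-TA}\psi\rangle$ is a well-defined functional on a subspace of $L^1(\D)$, of norm at most $C\|u_0\|$. By the Hahn--Banach theorem it is represented by some $f\in L^\infty(\D)$ with the same bound. Duhamel's formula shows that the corresponding state at time $T$ is orthogonal to every $\psi$.
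\end{proof}

\subsection{Existence, bang-bang property and uniqueness}

\textbf{Step 1: Existence.}
Suppose $A\ge0$, and split $u_0$ into $m$ equal parts. Let the $j$-th part evolve freely until time $j-1$, and steer it to zero during $(j-1,j)$ by Corollary~\ref{control}(i). The total control is bounded by $C\|u_0\|/m$, which is at most $M$ for large $m$. So $T^*=T^*(M)$ is finite.

Now assume only $T^*<\infty$. Take $f_j\in\mathcal U^M$ reaching zero at times $t_j\to T^*$, and put $f_j=0$ after $t_j$. The state of a weak-$*$ limit point $f^*\in\mathcal U^M$ vanishes for all $t>T^*$, and so at $T^*$ by continuity. Thus $f^*$ is optimal, and $T^*>0$ because $u_0\ne0$.

\medskip\noindent
\textbf{Step 2: Bang-bang property.}
Let $f^*$ be optimal with state $u^*$, and suppose that it is not bang-bang. Then $|f^*|\le M-\varepsilon$ on a set $\D\subset\omega\times(\delta_0,T^*)$ of positive measure, for some $\varepsilon,\delta_0>0$. Let $0<\delta<\delta_0$. Corollary~\ref{control}(i), used on $(\delta_0,T^*)$, gives a source $g$ vanishing off $\D$ that steers
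\[
e^{-(\delta_0-\delta)A}\big(u_0-u^*(\delta)\big)
\]
from time $\delta_0$ to zero at time $T^*$. It satisfies $\|g\|_{L^\infty}\le C\|u_0-u^*(\delta)\|$, with $C$ independent of $\delta$. For small $\delta$ this bound is at most $\varepsilon$, so $f^*+g\in\mathcal U^M$. By linearity, $f^*+g$ takes the state $u_0$ at time $\delta$ to zero at time $T^*$. Its translate by $\delta$ therefore reaches zero at time $T^*-\delta$, which is impossible.

\medskip\noindent
\textbf{Step 3: Uniqueness.}
If $f_1$ and $f_2$ are optimal, so is their average. By Step 2, all three have modulus $M$ a.e.\ in $\omega\times(0,T^*)$. This forces $f_1=f_2$ there.\qed

\section{Proof of Theorem~\ref{sharp}}\label{sec:sharp}

In Subsection~\ref{ss:barrier} we construct a rapidly decaying real solution on a cylinder. In Subsection~\ref{ss:fail} we place copies of it around the pole and draw the consequences for $(TP)^M$.

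Let $\Cy=\R\times\Sp^{n-1}$, with points $X=(s,\vartheta)$, Laplacian $\Delta_\Cy=\partial_s^2+\Delta_\Sp$, and geodesic balls $B(X,\rho)$. If $x=re^s\vartheta$ with $r>0$ fixed, then
\begin{equation}\label{conf}
\Delta\big(|x|^{-\frac{n-2}2}v\big)=|x|^{-\frac{n+2}2}(\Delta_\Cy-\mu^*)v .
\end{equation}

\subsection{A barrier on the cylinder}\label{ss:barrier}

\begin{Proposition}\label{barrier}
There are $C_3,c_3>0$, depending only on $n\ge3$, with the following property. For every large $k$, put $S=\frac1{12}\log k$ and $\Cy_S=\{|s|<S\}$. There are real functions $v\in H^2(\Cy_S)$ and $W\in L^\infty(\Cy_S)$ such that
\begin{gather*}
(\Delta_\Cy-\mu^*)v=Wv,\qquad-C_3\chi_{\{|s|\le1\}}\le W\le C_3k^{3/2}e^{-3|s|},\\
\|v\|_{\{|s|<1\}}\ge c_3,\qquad|v|\le e^{-c_3k\log k}\quad\text{for }|s|\ge S/2 .
\end{gather*}
\end{Proposition}

\begin{proof}
We use a large parameter $L$, fixed in Step 5 in terms of $n$, and take $k$ large in terms of $L$. In Steps 1--4 all constants depend only on $n$ unless stated otherwise.

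\textbf{Step 1: Scales.}
For $|s|\le S+2$, define a length and a frequency by
\[
\ell(s)=\max\Big\{\frac{1-|s|}L,\ k^{-1/2}e^{3|s|}\Big\},\qquad\nu(s)=L^2+\int_0^{|s|}\frac{\mathrm dt}{\ell(t)^2}.
\]
The first term in the maximum is the larger one on an interval containing $[-1/2,1/2]$. On that interval $\nu=L^2/(1-|s|)$ and $\nu\ell=L$. Outside it, both $\nu$ and $\ell$ increase with $|s|$. Since $k^{-1/2}e^{3S}=k^{-1/4}$, we obtain for large $k$
\begin{equation}\label{scales}
\ell\le\frac1L,\quad|\ell'|\le\frac1L,\quad\nu\ell\ge L,\quad\nu\le k,\quad\text{and}\quad\nu\ge ck\ \text{ for }|s|\ge2 .
\end{equation}
Let $h$ be the even function with $h(0)=0$ and
\[
h'(s)=\min\{1,2s\}\,\big(\nu+L/\ell\big),\qquad s\ge0 .
\]
Then $|h'|\le2\nu$ and $|h''|\le6\nu/\ell$ a.e. The function $W_0=(h')^2-\nu^2$ satisfies
\begin{equation}\label{W0}
-\nu^2\le W_0\le3\nu^2,\qquad\text{and}\qquad2L\frac\nu\ell\le W_0\le3L\frac\nu\ell\quad\text{for }|s|\ge\frac12 .
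\end{equation}

\textbf{Step 2: An approximate solution.}
Choose a maximal family of points $X_i=(s_i,\vartheta_i)$ with $|s_i|\le S+1$ such that the balls $B(X_i,\ell_i/4)$ are disjoint, where $\ell_i=\ell(s_i)$. Since $|\ell'|\le1/L$, the balls $B(X_i,\ell_i)$ cover $\{|s|\le S+1\}$. Call $i$ and $j$ neighbours if $B(X_i,3\ell_i)$ meets $B(X_j,3\ell_j)$. Neighbours have comparable radii, so by a volume count each index has at most $N_0=N_0(n)$ neighbours, itself included.

We now choose unit vectors $p_i\perp\vartheta_i$, one after another, so that
\begin{equation}\label{sep}
|p_i\pm p_j|\ge c_0\quad\text{for distinct neighbours }i,j .
\end{equation}
This is where $n\ge3$ is used. The unit sphere of $\vartheta_i^\perp$ contains a unit circle, and $2N_0$ balls of a small radius $c_0=c_0(n)$ cannot cover such a circle.

Let $\alpha_i(\vartheta)=\arcsin(p_i\cdot\vartheta)$ and $\nu_i=\nu(s_i)$. On $B(X_i,3\ell_i)$, the second derivatives of $\alpha_i$ are bounded and
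\begin{equation}\label{phase}
|\nabla\alpha_i|=1,\qquad|\nabla\alpha_i-p_i|\le C/L,\qquad|\nu-\nu_i|\le C/\ell\le C\nu/L .
\end{equation}
Take cutoffs $0\le\zeta_i\le1$, equal to $1$ on $B(X_i,\ell_i)$ and supported in $B(X_i,2\ell_i)$, with $|\nabla^j\zeta_i|\le C\ell_i^{-j}$ for $j=1,2$. Put
\[
w=\sum_i\zeta_i\cos(\nu_i\alpha_i).
\]
By \eqref{phase} and the bounded overlap,
\[
|w|+\ell|\partial_sw|+\ell^2|\partial_s^2w|\le C,\qquad|\Delta_\Sp w+\nu^2w|\le C\nu/\ell .
\]
The error $f=(\Delta_\Cy-\mu^*-W_0)(e^{-h}w)$ equals
\[
e^{-h}\big(\partial_s^2w-2h'\partial_sw-(h''+\mu^*)w+\Delta_\Sp w+\nu^2w\big).
\]
Therefore
\begin{equation}\label{error}
|f|\le C\nu^2b,\qquad\text{where }b=\frac{e^{-h}}{\nu\ell}\le\frac{e^{-h}}L .
\end{equation}

\textbf{Step 3: The set where $w$ is small is thin.}
We claim that for each $\eta>0$ there is $\delta=\delta(n,\eta)>0$ such that, for $L\ge L_0(n,\eta)$, the set $Z=\{|w|<\delta\}$ satisfies
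\begin{equation}\label{thin}
|Z\cap B|\le\eta|B|\quad\text{for all }B=B(X_0,1/\nu_0),\ X_0\in\Cy_S,
\end{equation}
where $\nu_0$ is the value of $\nu$ at $X_0$.

Use normal coordinates at $X_0$, dilated so that $B$ becomes $\{|y|<1\}$. If the support of $\zeta_i$ meets $B$, then $B\subset B(X_i,3\ell_i)$. So all such indices are neighbours of one another. By \eqref{scales}, \eqref{sep}, \eqref{phase} and Taylor's formula, $|w-P|\le C/L$ on $B$, where
\[
P(y)=\sum_ia_i\cos(\xi_i\cdot y+\varphi_i),\qquad a_i=\zeta_i(X_0),\quad\xi_i=\nabla\alpha_i(X_0),\quad\varphi_i\in\R .
\]
This sum has at most $N_0$ terms, with $0\le a_i\le1$, $\max a_i=1$, $|\xi_i|=1$, and $|\xi_i\pm\xi_j|\ge c_0/2$ for $i\ne j$.

The sums with these properties form a compact subset of $C(\{|y|\le1\})$ that depends only on $n$. None of them vanishes identically, because the frequencies $\pm\xi_i$ are distinct. Being analytic, each has a zero set of measure zero. By compactness, the measure of $\{|y|<1:|P(y)|\le2\delta\}$ tends to zero with $\delta$, uniformly in $P$. Choosing first $\delta$, and then $L\ge C/\delta$, proves \eqref{thin}.

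\textbf{Step 4: The correction.}
For a constant $N\ge2$, consider the problem
\begin{equation}\label{corr}
-\Delta_\Cy z+\big(\mu^*+W_0+N\nu^2(1-\chi_Z)\big)z=g\ \text{ in }\Cy_S,\qquad z=0\ \text{ on }\partial\Cy_S .
\end{equation}
For bounded $g$, weak solutions lie in $W^{2,p}(\Cy_S)$ for every $p<\infty$. We show that, for suitable $N$ and $\eta$ depending only on $n$, every solution satisfies
\begin{equation}\label{apriori}
|g|\le F\nu^2b\ \text{ with a constant }F\ge0\quad\Longrightarrow\quad|z|\le8e^4Fb .
\end{equation}

Let $m=\max|z|/b$, and assume $m>0$. After a change of sign, $z(X_0)=mb(X_0)$ at some $X_0\in\Cy_S$. On $B=B(X_0,1/\nu_0)$, the functions $\nu$ and $\ell$ differ from their values at $X_0$ by a factor at most $2$, and $h$ differs by at most $4$. So $b\le a:=4e^4b(X_0)$ on $B$. Put $\mathcal L=-\Delta_\Cy+(N-1)\nu^2$ and $D=\{X\in B\cap\Cy_S:z(X)>0\}$. Since $W_0\ge-\nu^2$,
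\[
\mathcal Lz\le F\nu^2a+4N\nu_0^2\,am\,\chi_Z\quad\text{in }D .
\]
Let $\varrho$ be the distance to $X_0$. As $\Cy$ has non-negative curvature, $\Delta_\Cy\varrho^2\le2n$ on $B$. Hence the function
\[
\bar z=aF+am\big(\nu_0^2\varrho^2+16n/N\big)
\]
satisfies $\mathcal L\bar z\ge F\nu^2a$ in $B$. Also $\bar z\ge z$ on $\partial D$.

We apply the Aleksandrov maximum principle \cite[Theorem 9.1]{GT} to $z-\bar z$ in the coordinates $y$. It bounds $\sup_D(z-\bar z)$ by a constant times the $L^n(\mathrm dy)$ norm of the positive part of $\nu_0^{-2}\mathcal L(z-\bar z)$. The constant does not depend on the non-negative zeroth-order coefficient. By \eqref{thin}, we get $z-\bar z\le CNam\,\eta^{1/n}$ in $D$. At $X_0$ this reads
\[
m\le4e^4\Big(F+\frac{16n}Nm+CN\eta^{1/n}m\Big).
\]
Choosing $N$ large and then $\eta\le1/2$ small gives \eqref{apriori}. This also fixes $\delta$.

The case $F=0$ shows that \eqref{corr} has at most one solution. By the Fredholm alternative it has a solution $z$ for $g=f$. By \eqref{error} and \eqref{apriori}, $|z|\le Cb\le Ce^{-h}/L$.

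\textbf{Step 5: The exact solution.}
Let $v=e^{-h}w+z$. Then $|v|\le Ce^{-h}$ and
\[
(\Delta_\Cy-\mu^*-W_0)v=N\nu^2(1-\chi_Z)z .
\]
If $L$ is large, $|v|\ge\delta e^{-h}/2$ off $Z$. Define $W=W_0$ on $Z$, and $W=W_0+N\nu^2z/v$ off $Z$. Then $(\Delta_\Cy-\mu^*)v=Wv$, and
\[
|W-W_0|\le\frac{CN}\delta\,\frac\nu\ell\le L\frac\nu\ell
\]
once $L=L(n)$ is fixed large enough. By \eqref{scales} and \eqref{W0},
\[
0\le W\le4Lk^{3/2}e^{-3|s|}\ \text{ for }|s|\ge\tfrac12,\qquad|W|\le16L^4\ \text{ for }|s|\le\tfrac12 .
\]
By \eqref{thin}, $|v|\ge\delta e^{-4}/2$ on at least half of a ball of radius $L^{-2}$ centred on $\{s=0\}$. This gives the lower bound for $v$. Finally, \eqref{scales} gives $h(s)\ge ck(S/2-2)$ for $|s|\ge S/2$, and the upper bound for $v$ follows.
\end{proof}

\subsection{Failure of uniqueness and of the bang-bang property}\label{ss:fail}

\textbf{Step 1: The potential.}
Let $\sigma\in(0,1)$, let $r_1>0$ be small in terms of $\sigma$, $\varepsilon$ and $\Omega$, and put
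\[
r_{j+1}=r_j^2,\qquad k_j=\frac\sigma{r_j^2|\log r_j|},\qquad\lambda_j=\frac{C_3e^2}{r_j^2}.
\]
Let $S_j,v_j,W_j$ be given by Proposition~\ref{barrier} with $k=k_j$. The map $x=r_je^s\vartheta$ identifies $\Cy_{S_j}$ with an annulus $\mathcal A_j\subset\{r_j^{7/6}<|x|<r_j^{5/6}\}$. These annuli are disjoint and lie in $\Omega$. Define
\[
V=|x|^{-2}W_j+\lambda_j\ \text{ on }\mathcal A_j,\qquad V=0\ \text{ elsewhere}.
\]
The choice of $\lambda_j$ gives $V\ge0$. Also $V$ is bounded on each $\Omega_r$, so (H) holds. On $\mathcal A_j$,
\[
V\le C_3k_j^{3/2}r_j^3|x|^{-5}+\lambda_j\le2C_3\sigma^{3/2}|x|^{-5}\big|\log|x|\big|^{-3/2}+C_3e^2|x|^{-12/5}.
\]
Taking $\sigma$ and then $r_1$ small, we obtain the upper bound stated in Theorem~\ref{sharp}.

\medskip\noindent
\textbf{Step 2: Quasimodes.}
Let $\zeta(s)$ equal $1$ for $|s|\le S_j-2$ and $0$ for $|s|\ge S_j-1$, with derivatives bounded independently of $j$. The function $|x|^{-(n-2)/2}\zeta v_j$ lies in $H^2$ and has compact support in $\mathcal A_j$, so it belongs to $D(A)$. Its norm is at least $cr_j$. By \eqref{conf}, its image under $A-\lambda_j$ is
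\[
-|x|^{-(n+2)/2}\big(2\zeta'\partial_sv_j+\zeta''v_j\big).
\]
By Proposition~\ref{barrier} and Caccioppoli's inequality on $\{S_j-3<|s|<S_j\}$, this has norm at most $r_j^{-C}e^{-c_3k_j\log k_j}$. Moreover $k_j\log k_j\ge\sigma r_j^{-2}$ for large $j$.

Put $T_0=c_3\sigma/(2C_3e^2)$. After normalization we have, for large $j$, functions $\psi_j$ supported in $\mathcal A_j$ with $\|\psi_j\|=1$ and $\|(A-\lambda_j)\psi_j\|\le e^{-T_0\lambda_j}$. Since $A\ge0$, Duhamel's formula gives
\begin{equation}\label{quasi}
\|e^{-tA}\psi_j-e^{-t\lambda_j}\psi_j\|\le te^{-T_0\lambda_j},\qquad t\ge0 .
\end{equation}

\medskip\noindent
\textbf{Step 3: A positive and finite minimal time.}
Let $\omega$ be as in the theorem. Let $\mathcal N_t$ be the space of initial data that can be steered to zero at time $t$ by some $f\in L^\infty(\omega\times(0,t))$. Give it the norm $\|u_0\|+\inf\|f\|_{L^\infty}$, the infimum being over all such $f$. It is a quotient of a closed subspace of $L^2\times L^\infty$, and hence a Banach space. For $t'<t$ the inclusion $\mathcal N_{t'}\subset\mathcal N_t$ is continuous. By Corollary~\ref{control}(ii), $\mathcal N_t=L^2(\Omega)$ for large $t$.

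Fix $T\in(0,T_0)$. We claim that $\mathcal N_T\ne L^2(\Omega)$. Otherwise the open mapping theorem provides null controls $f_j$ for the data $\psi_j$ that are bounded in $L^\infty$. For large $j$ we have $\psi_j=0$ on $\omega$. So \eqref{quasi} gives
\[
e^{-T\lambda_j}-Te^{-T_0\lambda_j}\le\langle e^{-TA}\psi_j,\psi_j\rangle=-\int_0^T\langle\chi_\omega f_j(t),e^{-(T-t)A}\psi_j\rangle\dd t\le Ce^{-T_0\lambda_j}.
\]
This is false for large $j$, which proves the claim.

\medskip\noindent
\textbf{Step 4: Data with minimal time exactly $T$.}
Suppose that $\mathcal N_T=\bigcup_{t<T}\mathcal N_t$. The union is increasing, so by Baire's theorem some $\mathcal N_{T-\delta}$, $0<\delta<T$, is of second category in $\mathcal N_T$. The open mapping theorem then gives $\mathcal N_{T-\delta}=\mathcal N_T$.

A trajectory that reaches zero at time $T+t$ lies in $\mathcal N_T=\mathcal N_{T-\delta}$ at time $t$. Therefore $\mathcal N_{T+t}=\mathcal N_{T+t-\delta}$ for all $t\ge0$. By induction $\mathcal N_T=\mathcal N_{T+j\delta}$ for all $j$, and hence $\mathcal N_T=L^2(\Omega)$. This contradicts Step 3. So there is $u_0\in\mathcal N_T$ that lies in no $\mathcal N_t$ with $t<T$. In particular $u_0\ne0$.

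\medskip\noindent
\textbf{Step 5: The optimal controls.}
Let $f_0$ steer this $u_0$ to zero at time $T$, and put $M_0=\|f_0\|_{L^\infty}$. For $M>M_0$ we have $T^*(M)=T$ by Step 4. Take a non-zero $\psi\in C_c^\infty(\omega\times(0,T))$, and let $g=(\partial_t-\Delta+V)\psi$. This source is bounded, and the state that it produces from zero is $\psi$. Hence $g\ne0$, and $g$ has no effect on the state at time $T$. For all small $|a|$, the controls $f_0+ag$ are therefore distinct, time optimal, and of norm less than $M$.\qed

\section{Conclusion}\label{sec:concl}

For potentials satisfying (H) in dimension $n\ge3$, the condition $K(V)=0$ guarantees that time optimal controls are unique and bang-bang. If $0<K(V)<\infty$, the equation is still null controllable in large time, but both properties can fail. Several questions are not settled here.
\begin{itemize}
\item The threshold is sharp as a condition on the size of $V$. Potentials with more structure, such as radial ones, may allow stronger singularities.
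\item The construction in Proposition~\ref{barrier} needs $n\ge3$. We do not determine the threshold in the plane.
\item Our poles are finitely many, interior and fixed in time. Boundary poles, singular sets of positive dimension and time-dependent potentials are not covered.
\item The constant in \eqref{obsineq} is not explicit. We give no estimate for the cost of control in small time.
\end{itemize}

\section*{Appendix. Proof of Lemma~\ref{carl}(ii)}

By density we may take $w$ smooth. Write $x=e^s\vartheta$ and $g=e^{h(s)}|x|^{(n-2)/2}w$. By \eqref{conf}, the right side of the estimate equals $\|P_1g+P_2g\|^2_{L^2(\Cy)}$, where
\[
P_1=\partial_s^2+\Delta_\Sp-\mu^*+(h')^2,\qquad P_2=-2h'\partial_s-h'' .
\]
The operator $P_2$ is antisymmetric and commutes with $\Delta_\Sp-\mu^*$. So that part of $P_1$ does not contribute to $\langle P_1g,P_2g\rangle$. For the other two parts, integration by parts gives
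\[
2\langle\partial_s^2g,P_2g\rangle=\int_\Cy\big(4h''|\partial_sg|^2-h''''g^2\big),\qquad2\langle(h')^2g,P_2g\rangle=\int_\Cy4(h')^2h''g^2 .
\]
On the support of $g$ we have $h'\ge\tau\ge1$ and $h''''=h''=\tau(e^s+re^{-s})>0$. Hence
\[
\|P_1g+P_2g\|^2_{L^2(\Cy)}\ge2\langle P_1g,P_2g\rangle\ge\tau^3\int_\Cy(e^s+re^{-s})g^2 .
\]
In the variable $x$, the last expression is the left side of the estimate.\qed

\end{document}
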